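# Anchored Stein Variational Gradient Descent Needs Exponentially Many Iterations for Lipschitz Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored Stein variational gradient descent (SVGD) samples from a non-smooth density $p\propto e^{-U}$ by means of a smooth reference potential $U_0$ and a Lipschitz anchor weight $a=e^{U-U_0}$. Its known error bound contains a remainder that does not vanish as the number $N$ of particles grows. We ask whether this reflects a failure of the algorithm, and show that it does. We construct one Lipschitz potential on $\mathbb R^2$ such that, for every rational step size in $(0,1]$, some bounded initial density collapses onto two moving points and its Kullback–Leibler (KL) divergence from $p$ tends to infinity.

We also determine the worst-case rate in the plane. If the initial KL divergence is at most $\gamma N$, the best deterministic schedule of $L$ steps reaches a squared anchored Stein discrepancy of order $\min\{1,\gamma/\log L\}$, up to an additive $O(1/N)$. The continuous-time flow has error $O(\gamma/T+1/N)$ on the same targets, so the loss comes entirely from time discretization.

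## 1 Introduction and main results

Stein variational gradient descent [LW] moves interacting particles along a kernelized descent direction of the KL divergence. Its discrete-time theory rests on second-order bounds for the potential. Under such bounds, small steps decrease the KL divergence of the population iteration [KSAAG, SSR].

The first finite-particle rate is due to Shi and Mackey [SM]. Banerjee, Balasubramanian and Ghosal [BBG] obtained a squared kernelized Stein discrepancy (KSD) of order $1/N$ after polynomially many steps. Liu, Ghosh, Lu and Nowicki [LGLN] recently showed that $N^2$ steps suffice under a Hessian bound, and that a one-sided bound suffices for the population iteration.

Dang, Burns and Liang [DBL] introduced anchored SVGD for potentials that are only locally Lipschitz. It combines the anchoring of [GNZZ] with the gradient-free update of Han and Liu [HL]. Throughout we use the Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$ and write $p_0\propto e^{-U_0}$.

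**Algorithm 1 (Anchored SVGD, [DBL]).** Given a probability measure $\mu_0$ and step sizes $\varepsilon_\ell$, set
$$
\mu_{\ell+1}=(\mathrm{Id}+\varepsilon_\ell\, a\,\phi_{\mu_\ell})_\#\mu_\ell,\qquad 
\phi_\mu(x)=\int a(y)k(x,y)\big(x-y-\nabla U_0(y)\big)\,\mu(dy).
$$
When $\mu_0$ is the empirical measure of $N$ particles with joint density $g$, we write $\mu_\ell^N$ for the iterates.

A *schedule* is a finite or infinite deterministic sequence of steps in $(0,1]$, and $t_\ell:=\varepsilon_0+\dots+\varepsilon_{\ell-1}$. The upper bound $1$ is a normalization, since scaling $a$ by a constant rescales all steps. Let $\mathcal C_d(A)$ be the class of pairs $(U_0,a)$ on $\mathbb R^d$ with $U_0\in C^2$, $U_0\ge1$, $\int e^{-U_0}<\infty$ and
$$
|\nabla U_0|\le A,\qquad \|\nabla^2U_0\|_{\rm op}\le A,\qquad A^{-1}\le a\le A,\qquad \mathrm{Lip}(a)\le A .
$$
The target potential $U=U_0+\log a$ is then globally Lipschitz.

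These pairs are covered by [DBL, Theorem 1.4] with growth exponent zero. That theorem takes $L=N^2$ steps of size $C_0^{-1/2}/N$, for a constant $C_0\ge1$. It conditions the initial law on $G_K=\{N^{-1}\sum_jU_0(x_j)\le K\}$, which must have probability at least $1/2$. It then bounds the time-averaged squared anchored discrepancy $\mathrm{KSD}_a^2$ by terms of order $1/N$ plus a remainder $R_3^{\rm disc}/N$. The estimate on $R_3^{\rm disc}$ is $O(N)$, so the bound does not tend to zero.

It is natural to suspect the proof, because the algorithm never differentiates $a$ and its vector field is Lipschitz. We therefore ask: *does a Lipschitz anchor suffice for anchored SVGD to converge, and what is the best rate that any choice of steps can guarantee?*

**Theorem 1.1 (Worst-case rate).** *Let $L\ge2$ and $\gamma\ge1$.*

*(i) For all $d$ and $A$ there are $c,C>0$, depending only on $d$ and $A$, with the following property. Use the constant step $c(\log L)/L$. If $(U_0,a)\in\mathcal C_d(A)$ and $\mathrm{KL}(g\|p_0^{\otimes N})\le\gamma N$, then*
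$$
\mathbb E\Big[\frac1L\sum_{\ell=0}^{L-1}\mathrm{KSD}_a^2(\mu^N_\ell\|p)\Big]\le C\Big(\min\Big\{1,\frac{\gamma}{\log L}\Big\}+\frac1N\Big).
$$

*(ii) There are absolute constants $A,c,N_0>0$ and a smooth $U_0$ on $\mathbb R^2$ with the following property. For every $N\ge N_0$ and every schedule of length $L$, there are an anchor with $(U_0,a)\in\mathcal C_2(A)$ and a density $g$ with $\mathrm{KL}(g\|p_0^{\otimes N})\le\gamma N$ such that*
$$
\mathbb E\Big[\min_{0\le\ell\le L}\mathrm{KSD}_a^2(\mu^N_\ell\|p)\Big]\ge c\min\Big\{1,\frac{\gamma}{\log L}\Big\}.
$$

Thus, for small $\Delta$ and $N\ge C/\Delta$, the number of iterations needed to guarantee squared discrepancy $\Delta$ on $\mathcal C_2(A)$ is $\exp(\Theta(\gamma/\Delta))$. For smooth targets, standard SVGD needs polynomially many [BBG, LGLN].

In Theorem 1.1(ii) the target depends on the schedule. The next result uses a single target.

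**Theorem 1.2 (Non-convergence).** *There are one pair $(U_0,a)\in\mathcal C_2(A)$ and constants $c,C,K,N_0>0$ such that the following hold.*

*(i) Let $\varepsilon_\ell=\eta(\ell+1)^{-\beta}$, with $\eta\in(0,1]$ and $\beta\in[0,1)$ rational. For some bounded, compactly supported density $\mu_0$,*
$$
\mathrm{KSD}_a^2(\mu_\ell\|p)\ge c\quad\text{and}\quad \mathrm{KL}(\mu_\ell\|p)\ge c\,t_\ell-C\qquad\text{for all }\ell\ge0 .
$$
*For each $N\ge N_0$ there is also a bounded, compactly supported density from which i.i.d. initial particles satisfy $\inf_\ell\mathrm{KSD}^2_a(\mu_\ell^N\|p)\ge c$ with probability at least $1-2e^{-cN}$.*

*(ii) Let $N\ge N_0$, and use the step size, horizon and conditioning of [DBL, Theorem 1.4]. The expected time average of $\mathrm{KSD}_a^2(\mu_\ell^N\|p)$ is*

- *at least $c$, for an i.i.d. initial law with $\mathrm{KL}(g\|p_0^{\otimes N})\le CN\log N$;*
- *at least $c/\log N$, for an exchangeable initial law with $\mathrm{KL}(g\|p_0^{\otimes N})\le N$.*

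In the first case of (ii), every other term in the bound of [DBL] is $O((\log N)/N)$, so the remainder cannot be removed. Part (i) shows that the KL first variation formula of [DBL] yields no descent lemma with a step size independent of the initial law.

All the lower bounds follow from one construction.

**Theorem 1.3 (Collapse).** *There are a smooth $U_0$ on $\mathbb R^2$, distinct points $o_1,o_2$ and constants $A,\lambda,c_0,c,C>0$ with the following property. Consider a countable list of triples $(\varepsilon^\iota,w_\iota,\delta_\iota)$, each consisting of a schedule, a weight with $|w_\iota-\frac12|\le c_0$ and a radius $\delta_\iota>0$. Suppose that*
$$
\sum_\iota\delta_\iota\sum_{\ell\ge0} e^{-\lambda t^\iota_\ell}\le c_0, \tag{1}
$$
*where $\ell$ runs over the iterates of the schedule $\varepsilon^\iota$. Then there is one anchor with $(U_0,a)\in\mathcal C_2(A)$ such that the following holds for every $\iota$.*

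*If $\mu_0$ gives mass $w_\iota$ to $B(o_1,\delta_\iota)$ and mass $1-w_\iota$ to $B(o_2,\delta_\iota)$, then every iterate $\mu_\ell$ under $\varepsilon^\iota$ is supported in two discs of radius $C\delta_\iota e^{-\lambda t_\ell^\iota}$ and satisfies $\mathrm{KSD}_a^2(\mu_\ell\|p)\ge c$.*

*The numbers $\|a\|_\infty$ and $\mathrm{Lip}(a)$ do not depend on the list.*

The proof prescribes a rotational gradient for $\log a$ on a small set. This is an elementary instance of the phenomenon in Alberti's Lusin-type theorem [Al]. The closest dynamical precedent is due to Daniilidis and Drusvyatskiy [DD], who use integrals of indicator functions to make subgradient methods cycle. See also [RZ], and [JKLSZ, Ko] for lower bounds on deterministic non-smooth optimization.

In those works the method is driven by subgradients. Algorithm 1 uses only values of $a$, and the prescribed gradient acts instead on the stability of a cluster of particles. The upper bound in Theorem 1.1 adapts the joint entropy method of [BBG].

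**Remark 1.4.** The lower bounds are proved in dimension two, for worst-case initial laws and steps fixed in advance. They do not cover random or adaptive steps. For the particular schedule of [DBL] and fixed $\gamma$, Theorem 1.2 excludes every polynomial rate, but it does not decide whether the error tends to zero.

Section 2 fixes notation and constructs the potentials. Section 3 proves Theorem 1.3, and Section 4 proves Theorems 1.1 and 1.2. A matrix computation is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Notations

We identify $\mathbb R^2$ with $\mathbb C$. We write $B(x,r)$ for an open disc and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line.

A real-linear map $H$ is *Hurwitz* if its eigenvalues have negative real parts. The Lyapunov equation then gives a positive definite quadratic form $W$ with $\nabla W(y)\cdot Hy=-|y|^2$. In the norm $\sqrt W$, we have $\|I+\tau H\|\le1-c\tau$ for all small $\tau\ge0$.

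For $z\ne0$, put $\mathcal N(z,R):=\{ze^u:|u|\le R\}$. If $\frac12<|z|<1$ and $0<R\le1$, then
$$
B(z,R/4)\subset\mathcal N(z,R)\subset B(z,2R). \tag{2}
$$

### 2.2 Anchored kernelized Stein discrepancy

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The discrepancy $\mathrm{KSD}_a(\mu\|p)$ is the supremum of $\int a(\operatorname{div}\phi-\nabla U_0\cdot\phi)\,d\mu$ over the unit ball of $\mathcal H^d$. Set
$$
\xi(x,y):=k(x,y)\big(x-y-\nabla U_0(y)\big),\qquad \Xi_a(x,y):=a(x)a(y)\big(\operatorname{div}_x\xi-\nabla U_0(x)\cdot\xi\big).
$$
As in [DBL, Theorem 2.2(i)], the reproducing property and $k(x,x)=1$ give
$$
\mathrm{KSD}_a^2(\mu\|p)=\iint\Xi_a\,d\mu\,d\mu=\|\phi_\mu\|^2_{\mathcal H^d}\ge\sup_x|\phi_\mu(x)|^2 . \tag{3}
$$

### 2.3 Constructing the reference potential and the anchors

Set
$$
b_1=\frac{4+2i}{5},\qquad b_2=\frac{1+i}{2},\qquad r_j=|b_j|,\qquad(\alpha_1,\alpha_2)=(2,1),\qquad(\nu_1,\nu_2)=(14,0).
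$$
The annuli $\mathcal A_j=\{x:\,||x|-r_j|<1/20\}$ have disjoint closures inside $\{\frac12<|x|<1\}$. On $\mathcal A_j$ define
$$
\bar\alpha(x)=\alpha_j\Big(\frac{|x|}{r_j}\Big)^{-9},\qquad s(x)=-6\,\nabla\arg x,\qquad 
m(x)=\begin{cases}\frac{15}{4}(|x|/r_1)^{13}\,x,& j=1,\\ -6\,(|x|/r_2)^{-1}x,& j=2.\end{cases}
$$
For $z\in\mathcal A_j$ and small $u$, we thus have $m(ze^u)=m(z)e^{\nu_j\operatorname{Re}u+i\operatorname{Im}u}$.

Since $m$ is a radial field, there is a smooth radial function $V$ with $m=x+\nabla V$ on both annuli. We take $V$ constant near $0$ and $V-|x|$ constant for $|x|\ge1$, and put $m=x+\nabla V$ everywhere. Extend $s$ to a smooth field supported in the unit disc. Extend $\bar\alpha$ to a smooth positive function that is constant outside a compact set.

For an open set $E\subset\mathbb R$ with $|E|\le1$, let $\chi_E(t)=|E\cap(-\infty,t)|$ and
$$
\psi_E(x)=\operatorname{Re}s(x)\,\chi_E(\operatorname{Re}x)+\operatorname{Im}s(x)\,\chi_E(\operatorname{Im}x),\qquad\alpha_E=\bar\alpha\,e^{\psi_E}.
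$$

**Lemma 2.1.** *There is a constant $C$ such that, for all such sets $E$ and $E'$:*

*(i) $\|\psi_E-\psi_{E'}\|_\infty\le C|E\triangle E'|$ and $\mathrm{Lip}(\psi_E)\le C$;*

*(ii) on $E\times E$, the function $\psi_E$ is smooth and $|\nabla\psi_E-s|\le C|E|$.*

*Proof.* The function $\chi_E$ is $1$-Lipschitz, takes values in $[0,|E|]$ and has derivative $1$ on $E$. Also $|\chi_E-\chi_{E'}|\le|E\triangle E'|$. Both parts follow from these facts and the product rule. ∎

On the unit disc, $\alpha_E$ and $|\nabla\alpha_E|$ are bounded independently of $E$. Outside it, $\alpha_E=\bar\alpha$. We give $\bar\alpha$ a bump outside the unit disc whose height and slope exceed these two bounds. Then $\|\alpha_E\|_\infty$ and $\mathrm{Lip}(\alpha_E)$ do not depend on $E$.

For a small absolute constant $h>0$, fixed in Section 3.4, define
$$
U_0(x)=1+h^2\big(V(x/h)-\min V\big),\qquad a(x)=h\,\alpha_E(x/h). \tag{4}
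$$
These pairs belong to $\mathcal C_2(A)$ with $A$ independent of $E$.

After positions are divided by $h$, a step of size $\varepsilon$ of Algorithm 1 becomes $\mu\mapsto(\mathrm{Id}+\tau v_\mu)_\#\mu$. Here $\tau=\frac32h^2\varepsilon$ and, for $x\neq0$,
$$
v_\mu(x)=x\int f(x,y)\,\mu(dy),\qquad f(x,y)=\tfrac23\,\alpha_E(x)\alpha_E(y)\,e^{-h^2|x-y|^2/2}\Big(1-\frac{m(y)}{x}\Big). \tag{5}
$$
Indeed, $\nabla U_0(hy)=h(m(y)-y)$, so the original velocity $a\phi$ at $hx$ equals $\frac32h^3v_\mu(x)$.

## 3 Collapse onto a rotating pair

### 3.1 Proof overview

For $h=0$ and $E=\emptyset$, two equal atoms at $b_1$ and $b_2$ rotate about the origin at unit angular speed. This motion attracts nearby pairs of atoms. A cluster that replaces an atom, however, spreads out under its own repulsion.

The function $\psi_E$ is uniformly small, so it keeps the pair near its orbit. On $E\times E$ its gradient is close to that of the multivalued function $-6\arg x$. There the anchor decreases in the direction of motion, at every angle, and clusters contract.

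A continuous trajectory would also cross the gaps of $E\times E$, where the anchor rises again. A discrete trajectory can step over them. We need a small set $E$ such that $E\times E$ contains the whole discrete orbit. That orbit itself depends on $E$, so we obtain $E$ from a fixed point theorem.

### 3.2 Linearization

Put $\omega_n=\alpha_nm(b_n)/3$. Direct substitution gives
$$
\omega_1=2+i,\qquad\omega_2=-1-i,\qquad\omega_1+\omega_2=\frac{\alpha_1+\alpha_2}{3}=1,\qquad\frac{\alpha_j}{b_j}=\alpha_j-i. \tag{6}
$$
For $\sigma\in\{0,-6\}$, let $\Lambda_\sigma(u)=-9\operatorname{Re}u+\sigma\operatorname{Im}u$ and
$$
f^\sigma_{jn}(u,u')=\tfrac23\,\alpha_j\alpha_n\,e^{\Lambda_\sigma(u)+\Lambda_\sigma(u')}\Big(1-\frac{m(b_n)}{b_j}\,e^{\nu_n\operatorname{Re}u'+i\operatorname{Im}u'-u}\Big).
$$
For $h=0$ and $E=\emptyset$ we have $f(b_je^u,b_ne^{u'})=f^0_{jn}(u,u')$ on the annuli. The case $\sigma=-6$ will describe the derivative of $f$ at points of $E\times E$.

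By (6), to first order in $(u,u_1,u_2)$,
$$
\frac12\sum_{n=1}^2f^\sigma_{jn}(u,u_n)=i+Q^\sigma_ju+P^\sigma_j(u_1,u_2), \tag{7}
$$
where
$$
\begin{aligned}
Q_j^\sigma u&=(\alpha_j-i)u+i\Lambda_\sigma(u),\\
P_j^\sigma(u_1,u_2)&=\frac{\alpha_j}{3}\sum_n\alpha_n\Lambda_\sigma(u_n)-(\alpha_j-i)\sum_n\omega_n\big(\Lambda_\sigma(u_n)+\nu_n\operatorname{Re}u_n+i\operatorname{Im}u_n\big).
\end{aligned}
$$
Define the real-linear map $M^\sigma(u_1,u_2)=\big(Q_j^\sigma u_j+P_j^\sigma(u_1,u_2)\big)_{j=1,2}$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *(i) Under $\dot u=M^0u$, the vector $Y=(\operatorname{Re}u_1,\operatorname{Re}u_2,\operatorname{Im}(u_2-u_1))$ satisfies $\dot Y=H^0Y$ for a Hurwitz matrix $H^0$.*

*(ii) The maps $Q_1^{-6}$, $Q_2^{-6}$ and $M^{-6}$ are Hurwitz.*

From now on $Q_j,P_j,M$ refer to $\sigma=-6$. By Part (ii), there are norms $|\cdot|_1,|\cdot|_2$ on $\mathbb C$, a norm $|\cdot|_*$ on $\mathbb C^2$ and $\lambda_0>0$ such that, for small $\tau\ge0$,
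$$
\|I+\tau Q_j\|_j\le1-2\lambda_0\tau,\qquad\|I+\tau M\|_*\le1-2\lambda_0\tau . \tag{8}
$$

### 3.3 One-step estimates

Let $\Gamma=\{e^{it}(b_1,b_2):t\in\mathbb R\}$. Fix weights $w_1+w_2=1$. For $z\in\mathcal A_1\times\mathcal A_2$, put
$$
\mu_z=w_1\delta_{z_1}+w_2\delta_{z_2},\qquad z_j^+=z_j+\tau v_{\mu_z}(z_j).
$$

Next let $\mu=w_1\mu^{(1)}+w_2\mu^{(2)}$, where $\mu^{(j)}$ is a probability measure supported near $z_j$. Write the points of its support as $z_je^u$ with $u$ small, and let $\bar u_j$ be the mean of $u$ under $\mu^{(j)}$. Define
$$
\|u\|=\max_j\sup_{\operatorname{supp}\mu^{(j)}}|u|,\qquad D=|(\bar u_1,\bar u_2)|_*+\sum_{j=1}^2\ \sup_{\operatorname{supp}\mu^{(j)}}|u-\bar u_j|_j .
$$
There is an absolute constant $C_*\ge1$ with
$$
C_*^{-1}\|u\|\le D\le C_*\|u\|. \tag{9}
$$
Let $D^+$ be the same quantity for the measures $(\mathrm{Id}+\tau v_\mu)_\#\mu^{(j)}$ and the pair $z^+$.

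**Lemma 3.2.** *There are a compact neighbourhood $\Omega\subset\mathcal A_1\times\mathcal A_2$ of $\Gamma$ and $\kappa_0\in(0,\frac12]$ such that the following hold whenever $z\in\Omega$ and $h,\tau,|E|,|w_1-\frac12|\le\kappa_0$.*

*(i) $z^+\in\Omega$.*

*(ii) If $R\le\kappa_0$ and $\operatorname{supp}\mu^{(j)}\subset\mathcal N(z_j,R)\subset E\times E$ for $j=1,2$, then*
$$
D^+\le(1-\lambda_0\tau)D\qquad\text{and}\qquad|v_\mu(z_1)|\ge\tfrac14 .
$$

*Proof.* **Part i.** Let $G$ be the vector field $z\mapsto(v_{\mu_z}(z_j))_{j}$ for $h=0$, $E=\emptyset$ and $w_1=\frac12$. In the coordinates $z_j=b_je^{u_j}$, its flow is
$$
\dot u_j=\frac12\sum_nf^0_{jn}(u_j,u_n).
$$
The right side is unchanged when the same imaginary number is added to $u_1$ and $u_2$, so it depends only on $Y$. The vector $Y$ is a smooth function of $z$ near $\Gamma$, and it vanishes exactly on $\Gamma$. By (7) and Lemma 3.1(i), $\dot Y=H^0Y+O(|Y|^2)$.

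Hence there is a positive definite quadratic form $W$ in $Y$ which, as a function of $z$, satisfies $\nabla W\cdot G\le-cW$ near $\Gamma$. Let $\Omega=\{W\le\kappa\}$, with $\kappa>0$ small.

By (5) and Lemma 2.1(i), $z^+=z+\tau(G(z)+O(\kappa_0))$. Taylor's formula gives, for $z\in\Omega$,
$$
W(z^+)\le(1-c\tau)W(z)+C\tau\kappa_0\le\kappa,
$$
provided that $c\kappa_0\le 1$ and $C\kappa_0\le c\kappa$. So Part (i) holds for every small $\kappa$, once $\kappa_0$ is small enough in terms of $\kappa$.

**Part ii.** Here $o(1)$ denotes a quantity that tends to zero as $\kappa,\kappa_0\to0$, uniformly in all other data.

*Step 1: the derivative of $f$.* Let $x=z_je^u$ and $y=z_ne^{u'}$ with $|u|,|u'|\le R$. Then
$$
f(x,y)=\tfrac23\,\alpha_E(x)\alpha_E(y)\,e^{-h^2|x-y|^2/2}\Big(1-\frac{m(z_n)}{z_j}\,e^{\nu_n\operatorname{Re}u'+i\operatorname{Im}u'-u}\Big).
$$
Since $z$ is within $o(1)$ of $\Gamma$, we have $m(z_n)/z_j=m(b_n)/b_j+o(1)$ and $\alpha_E(x)=\alpha_j+o(1)$. The Gaussian factor is $1+o(1)$ in $C^1$.

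Since $x\in E\times E$, Lemma 2.1(ii) shows that $u\mapsto\log\alpha_E(z_je^u)$ is smooth with differential $\Lambda_{-6}+o(1)$. The same holds for $y$. Therefore, throughout the convex set $\{|u|,|u'|\le R\}$, the differential of $(u,u')\mapsto f(x,y)$ differs by $o(1)$ from that of $f^{-6}_{jn}$ at the origin.

*Step 2: the linearized update.* Integrate this differential along segments from the origin, and then integrate in $y$. Using (7) and $w_n=\frac12+o(1)$, we obtain for $x\in\operatorname{supp}\mu^{(j)}$
$$
\begin{aligned}
\frac{v_\mu(x)}{x}-\frac{v_{\mu_z}(z_j)}{z_j}&=\sum_nw_n\int\big(f(x,y)-f(z_j,z_n)\big)\,\mu^{(n)}(dy)\\
&=Q_ju+P_j(\bar u_1,\bar u_2)+o(1)\|u\| .
\end{aligned}
$$
The image of $x$ is $z_j^+e^{u^+}$, where
$$
u^+=u+\log\Big(1+\tau\frac{v_\mu(x)}{x}\Big)-\log\Big(1+\tau\frac{v_{\mu_z}(z_j)}{z_j}\Big).
$$
Both quotients are bounded, so the difference of logarithms is $\tau(1+O(\tau))$ times the difference of the quotients. Thus
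$$
u^+=(I+\tau Q_j)u+\tau P_j(\bar u_1,\bar u_2)+o(1)\,\tau\|u\|. \tag{10}
$$

*Step 3: contraction.* Averaging (10) over each cluster, and then subtracting the average, gives
$$
\begin{aligned}
(\bar u_1^+,\bar u_2^+)&=(I+\tau M)(\bar u_1,\bar u_2)+o(1)\,\tau\|u\|,\\
u^+-\bar u_j^+&=(I+\tau Q_j)(u-\bar u_j)+o(1)\,\tau\|u\| .
\end{aligned}
$$
By (8) and (9), $D^+\le(1-2\lambda_0\tau+o(1)\tau)D$. Moreover, $v_\mu(z_1)/z_1=i+o(1)$ by (7), and $|z_1|>\frac12$.

Both claims therefore hold for all sufficiently small $\kappa$ and $\kappa_0$. Fix such a $\kappa$, and then decrease $\kappa_0$ as Part (i) requires. ∎

### 3.4 Proof of Theorem 1.3

Set
$$
h=\kappa_0,\qquad o_j=hb_j,\qquad\lambda=\tfrac32h^2\lambda_0,\qquad c_0=\frac{\kappa_0^2}{64C_*^2},\qquad R_{\iota,\ell}=\frac{4C_*^2}{h}\,\delta_\iota e^{-\lambda t^\iota_\ell}.
$$
Every rescaled step satisfies $\tau\le\frac32h^2\le\kappa_0$. By (1), $16\sum_{\iota,\ell}R_{\iota,\ell}\le\kappa_0$.

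**Step 1: a map on candidate orbits.** Let $\mathcal K=\prod_{\iota,\ell}[-1,1]^4$, with the product topology. It is a compact, convex, metrizable subset of a locally convex space.

For $\mathbf z=(\mathbf z_{\iota,\ell})\in\mathcal K$ and each $(\iota,\ell)$, take the four open intervals of radius $2R_{\iota,\ell}$ centred at the real coordinates of $\mathbf z_{\iota,\ell}$. Let $E(\mathbf z)$ be the union of all these intervals. Then $|E(\mathbf z)|\le\kappa_0$.

For each $\iota$, run the rescaled algorithm with anchor $\alpha_{E(\mathbf z)}$ and schedule $\varepsilon^\iota$, starting from $w_\iota\delta_{b_1}+(1-w_\iota)\delta_{b_2}$. Let $\Psi(\mathbf z)_{\iota,\ell}$ be the pair of atoms after $\ell$ steps. By Lemma 3.2(i) it lies in $\Omega\subset[-1,1]^4$. So $\Psi$ maps $\mathcal K$ to itself.

**Step 2: a fixed point.** We have
$$
|E(\mathbf z)\triangle E(\mathbf z')|\le\sum_{\iota,\ell}\min\big\{32R_{\iota,\ell},\,8|\mathbf z_{\iota,\ell}-\mathbf z'_{\iota,\ell}|\big\}.
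$$
By dominated convergence, this tends to zero as $\mathbf z'\to\mathbf z$. Lemma 2.1(i) then shows that the anchors converge uniformly, with a common Lipschitz bound. By induction on $\ell$, each coordinate of $\Psi$ is continuous.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Choose $\mathbf z=\Psi(\mathbf z)$, put $E=E(\mathbf z)$, and define $a$ by (4).

Now $\mathbf z_{\iota,\ell}=(z_1^{\iota,\ell},z_2^{\iota,\ell})$ is the true orbit of the pair for this anchor. By (2),
$$
\mathcal N(z_j^{\iota,\ell},R_{\iota,\ell})\subset E\times E\qquad\text{for all }\iota,\ell,j. \tag{11}
$$

**Step 3: the clusters follow the pair.** Fix $\iota$ and $\mu_0$ as in the theorem. Let $D_\ell$ be the quantity $D$ for the two transported clusters and the pair $\mathbf z_{\iota,\ell}$. By (2) and (9), $D_0\le4C_*\delta_\iota/h$.

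Suppose that $D_\ell\le D_0e^{-\lambda t_\ell^\iota}$. Then $\|u\|\le C_*D_\ell\le R_{\iota,\ell}$ at step $\ell$. By (11), Lemma 3.2(ii) applies and gives $D_{\ell+1}\le e^{-\lambda\varepsilon^\iota_\ell}D_\ell$. By induction, the hypotheses of that lemma hold at every iterate.

In the original variables, $\mu_\ell$ is therefore supported in two discs of radius $2hR_{\iota,\ell}=8C_*^2\delta_\iota e^{-\lambda t_\ell^\iota}$. Finally, (3) and the velocity bound in Lemma 3.2(ii) give
$$
\mathrm{KSD}_a(\mu_\ell\|p)\ge\big|\phi_{\mu_\ell}(hz_1^{\iota,\ell})\big|\ge\frac{3h^3}{8A}.
$$
The statement about $\|a\|_\infty$ and $\mathrm{Lip}(a)$ was arranged in Section 2.3. ∎

## 4 Worst-case rate of anchored SVGD

### 4.1 The continuous-time flow

Put $\zeta_a(x,y)=a(x)a(y)\xi(x,y)$. For $x\in(\mathbb R^d)^N$, let
$$
F_j(x)=\frac1N\sum_{n=1}^N\zeta_a(x_j,x_n),\qquad S(x)=\frac1{N^2}\sum_{j,n=1}^N\Xi_a(x_j,x_n).
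$$
Algorithm 1 is the Euler scheme for $\dot X=F(X)$. By (3), $S$ is the squared anchored KSD of the empirical measure.

On $\mathcal C_d(A)$, the functions $\zeta_a$ and $\Xi_a$ are bounded and Lipschitz, with constants depending only on $d$ and $A$. The same is then true of $F$ and $S$ in the norm $\max_j|x_j|$.

**Proposition 4.1.** *Let $(U_0,a)\in\mathcal C_d(A)$, $\gamma\ge1$ and $X(0)\sim g$, with $\mathrm{KL}(g\|p_0^{\otimes N})\le\gamma N$. There is $C=C(d,A)$ such that, for all $T>0$,*
$$
\frac1T\int_0^T\mathbb E\,S(X(t))\,dt\le C\Big(\frac\gamma T+\frac1N\Big).
$$

*Proof.* We follow [BBG, Theorem 1], with entropy measured relative to $p^{\otimes N}$. First let $a\in C^1$. Since $\nabla a=a(\nabla U-\nabla U_0)$, we have $\operatorname{div}_x\zeta_a-\nabla U(x)\cdot\zeta_a=\Xi_a$. Hence
$$
\operatorname{div}F(x)-\sum_j\nabla U(x_j)\cdot F_j(x)=NS(x)+\frac1N\sum_j(\operatorname{div}_y\zeta_a)(x_j,x_j)\ge NS(x)-C .
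$$
Let $g_T$ be the law of $X(T)$. Liouville's formula and a change of variables give
$$
0\le\mathrm{KL}(g_T\|p^{\otimes N})\le\mathrm{KL}(g\|p^{\otimes N})-N\int_0^T\mathbb E\,S(X(t))\,dt+CT .
$$
Since $p_0/p\le A^2$, the initial divergence is at most $(\gamma+2\log A)N$. This proves the claim for $a\in C^1$.

A general anchor is the uniform limit of its mollifications, which remain in $\mathcal C_d(A)$. The corresponding $F$ and $S$ converge uniformly, and the trajectories converge by Grönwall's inequality. The bound passes to the limit. ∎

### 4.2 Proof of Theorem 1.1

**Part i.** Let $C_1\ge1$ bound the Lipschitz constant of $F$ on the class. Set $T=(\log L)/(2C_1)$ and $\eta=T/L$. The standard error estimate for the Euler iterates $x^\ell$ gives
$$
\max_j|x_j^\ell-X_j(t)|\le C\eta e^{C_1T}\qquad\text{for }\ell<L\text{ and }t\in[\ell\eta,(\ell+1)\eta].
$$
Since $S$ is Lipschitz, Proposition 4.1 yields
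$$
\frac1L\sum_{\ell<L}\mathbb E\,S(x^\ell)\le C\Big(\frac{\gamma}{\log L}+\frac1N+\frac{\log L}{\sqrt L}\Big).
$$
The last term is at most $C\gamma/\log L$. The left side is also at most $\sup S\le C$, and Part (i) follows.

**Part ii.** Apply Theorem 1.3 to a single triple: the given schedule, $w=\lfloor N/2\rfloor/N$ and $\delta=c_0/(L+1)$. This is allowed when $N\ge1/c_0$.

Let $g_*$ be the law of independent particles, with $\lfloor N/2\rfloor$ of them uniform on $B(o_1,\delta)$ and the rest uniform on $B(o_2,\delta)$. Both discs lie in the unit disc, where $p_0$ is bounded below. Therefore
$$
\mathrm{KL}(g_*\|p_0^{\otimes N})\le N\big(2\log(1/\delta)+C\big)\le C_2N\log L
$$
for an absolute constant $C_2$. Under $g_*$, every iterate has squared discrepancy at least $c$.

Set $\varrho=\min\{1,\gamma/(C_2\log L)\}$ and $g=\varrho g_*+(1-\varrho)p_0^{\otimes N}$. By convexity, $\mathrm{KL}(g\|p_0^{\otimes N})\le\gamma N$. The expectation in Part (ii) is at least $c\varrho$. ∎

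### 4.3 Proof of Theorem 1.2

**Step 1: the initial densities.** For $\delta\le c_0$, the discs $B(o_1,\delta)$ and $B(o_2,\delta)$ are disjoint and lie in the unit disc. Let $q_\delta$ be the uniform density on their union, so that
$$
\mathrm{KL}(q_\delta\|p_0)\le2\log(1/\delta)+C .
$$
Let $\mathcal W_N$ be the set of fractions $n/N$ within $c_0$ of $\frac12$. By Hoeffding's inequality, the fraction of $N$ independent samples from $q_\delta$ that fall in the first disc belongs to $\mathcal W_N$ with probability at least $1-2e^{-2c_0^2N}$. Choose $N_0\ge2$ so that this is at least $\frac12$ for $N\ge N_0$.

**Step 2: the list.** Fix $K\ge\max\{2\,\mathbb E_{p_0}U_0,\ \sup_{B(0,1)}U_0\}$. The constant $C_0$ of [DBL, Theorem 1.4] depends on the anchor only through $\|a\|_\infty$ and $\mathrm{Lip}(a)$. By Theorem 1.3, it is therefore determined before the list is chosen. We use two families of triples.

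The first contains, for each $N\ge N_0$ and $w\in\mathcal W_N$, the schedule of $N^2$ steps of size $C_0^{-1/2}/N$, with radius $\delta_N=c_0/(16N^5)$. Its contribution to (1) is at most $\sum_N(2N)(2N^2)\delta_N\le c_0/2$.

The second contains, for each rational pair $(\eta,\beta)$, each $N\ge N_0$ and each $w\in\mathcal W_N\cup\{\frac12\}$, the infinite schedule $\eta(\ell+1)^{-\beta}$. Here $t_\ell\ge\eta\ell^{1-\beta}$, so $\sum_\ell e^{-\lambda t_\ell}<\infty$. There are countably many indices $(\eta,\beta,N)$, each with finitely many weights. We can thus choose radii $\delta(\eta,\beta,N)>0$ whose total contribution to (1) is at most $c_0/2$.

Let $a$ be the anchor that Theorem 1.3 gives for this list.

**Step 3: Part i.** Take $\mu_0=q_\delta$ with $\delta=\delta(\eta,\beta,N_0)$. Theorem 1.3 gives the discrepancy bound. It also shows that $\mu_\ell$ is supported in a set $Z_\ell$ of area at most $Ce^{-2\lambda t_\ell}$. Since $p$ is bounded,
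$$
\mathrm{KL}(\mu_\ell\|p)\ge-\log p(Z_\ell)\ge2\lambda t_\ell-C .
$$
The particle statement follows from Step 1 and Theorem 1.3, with $\delta=\delta(\eta,\beta,N)$.

**Step 4: Part ii.** The law $g_*=q_{\delta_N}^{\otimes N}$ is supported in $G_K$, and $\mathrm{KL}(g_*\|p_0^{\otimes N})\le C_3N\log N$ for a constant $C_3\ge2$. By Step 1, with probability at least $\frac12$ all its iterates have squared discrepancy at least $c$. This gives the first claim.

For the second, set $\varrho=1/(C_3\log N)$ and $g=\varrho g_*+(1-\varrho)p_0^{\otimes N}$. Then $\mathrm{KL}(g\|p_0^{\otimes N})\le N$ by convexity, and $g(G_K)\ge\frac12$ by Markov's inequality. The law $g$ conditioned on $G_K$ dominates $\varrho g_*$. The expected time average is therefore at least $c\varrho/2$. ∎

## Appendix A. Proof of Lemma 3.1

Write $u_n=\rho_n+i\vartheta_n$, $\theta=\vartheta_2-\vartheta_1$ and $\Lambda_n=\Lambda_\sigma(u_n)$. By (6),
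$$
(2-i)\omega_1=5,\qquad(2-i)\omega_2=-3-i,\qquad(1-i)\omega_1=3-i,\qquad(1-i)\omega_2=-2 .
$$
So $\dot u=M^\sigma u$ reads
$$
\begin{aligned}
\dot u_1&=(2-i)u_1+i\Lambda_1+\tfrac23(2\Lambda_1+\Lambda_2)-5(\Lambda_1+14\rho_1+i\vartheta_1)+(3+i)(\Lambda_2+i\vartheta_2),\\
\dot u_2&=(1-i)u_2+i\Lambda_2+\tfrac13(2\Lambda_1+\Lambda_2)-(3-i)(\Lambda_1+14\rho_1+i\vartheta_1)+2(\Lambda_2+i\vartheta_2).
\end{aligned}
$$
Taking real and imaginary parts,
$$
\begin{aligned}
\dot\rho_1&=-68\rho_1-\theta-\tfrac{11}{3}(\Lambda_1-\Lambda_2),&\dot\vartheta_1&=-\rho_1+3\theta+\Lambda_1+\Lambda_2,\\
\dot\rho_2&=-42\rho_1+\rho_2+\theta-\tfrac73(\Lambda_1-\Lambda_2),\qquad&\dot\vartheta_2&=14\rho_1-\rho_2+3\theta+\Lambda_1+\Lambda_2 .
\end{aligned}
$$
Since $\Lambda_1-\Lambda_2=-9\rho_1+9\rho_2-\sigma\theta$, the vector $Y=(\rho_1,\rho_2,\theta)$ satisfies $\dot Y=H^\sigma Y$ with
$$
H^\sigma=\begin{pmatrix}-35&-33&-1+\frac{11}{3}\sigma\\-21&-20&1+\frac73\sigma\\15&-1&0\end{pmatrix}.
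$$
The characteristic polynomials are
$$
X^3+55X^2+23X+851\quad(\sigma=0),\qquad X^3+55X^2+339X+493\quad(\sigma=-6).
$$
All coefficients are positive, $55\cdot23>851$ and $55\cdot339>493$. By the Routh–Hurwitz criterion both matrices are Hurwitz, which proves Part (i).

Next, $\dot\vartheta_1$ equals $2\sigma\vartheta_1$ plus a linear function of $Y$. The spectrum of $M^{-6}$ therefore consists of that of $H^{-6}$ together with $-12$. Finally, in the coordinates $(\operatorname{Re}u,\operatorname{Im}u)$,
$$
Q_1^{-6}=\begin{pmatrix}2&1\\-10&-4\end{pmatrix},\qquad Q_2^{-6}=\begin{pmatrix}1&1\\-10&-5\end{pmatrix}.
$$
Their traces are $-2$ and $-4$, and their determinants are $2$ and $5$. Both are Hurwitz, which proves Part (ii). ∎
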